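# Optimal Value-Oracle Approximation Ratios for Vector Scheduling with Submodular Penalties on a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how well vector scheduling with submodular rejection penalties can be approximated when the number $m$ of machines is fixed and the penalty is given by a value oracle. Cheng and Wang obtained the ratio $(2-1/m)\min\{r,d\}$, where $d$ is the dimension and $r$ bounds the quotient of any two coordinates of a job. We characterize the optimal ratio for all fixed $m$, $d$, and $r$, allowing $d=\infty$ and $r=\infty$. Randomized polynomial-time algorithms come within any $\varepsilon>0$ of this ratio, and beating it by $\varepsilon$ requires exponentially many queries. If $\min\{r,d\}$ is finite, the optimal ratio is $e/(e-1)-\Theta(1/\min\{d,\sqrt r\})$, uniformly in $m$. For example, it is $(1+\sqrt2)/2$ for scalar jobs on two machines. If neither $d$ nor $r$ is bounded, it is exactly $1/(1-e^{-1/m})$.

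## 1. Introduction

Bartal et al. [1] introduced multiprocessor scheduling with rejection, in which one minimizes the makespan of the accepted jobs plus the penalties of the others. For additive penalties and a fixed number $m$ of machines, they gave a fully polynomial-time approximation scheme.

In vector scheduling, each job loads $d$ resources. Without rejection, Chekuri and Khanna [2] gave an approximation scheme for fixed $d$. When $m$ and $d$ are part of the input, Harris and Srinivasan [3] achieved the ratio $O(\log d/\log\log d)$, and Sandeep [4] proved a nearly matching conditional lower bound. With additive penalties, Li and Cui [5] studied one machine, and Dai and Li [6] obtained a ratio of about $2.54$ for two machines.

For submodular penalties, Liu and Li [7] gave a $(2-1/m)$-approximation for scalar jobs. Liu et al. [8] gave the ratios $e/(e-1)$ and $\min\{r,d\}$ for vector jobs on one machine. Here $r$ bounds the quotient of two coordinates of the same job. Cheng and Wang [9] introduced the common generalization, vector scheduling with submodular penalties on parallel machines (VSSP-PM). They proved the ratio $(2-1/m)\min\{r,d\}$ and asked for better algorithms.

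We answer this question for every fixed $m$ in the value-oracle model. When $\min\{r,d\}$ is a finite constant, the optimal ratio is $1/(1-\gamma(m,d,r))$, where $\gamma$ is defined by an extremal problem that involves no penalty function. The table gives our evaluations of this ratio, together with the remaining case. We write $g_k=(1-1/k)^k$, and $\infty$ means that a parameter is unrestricted.

| Fixed parameters | Ratio in [9] | Optimal ratio |
|---|---|---|
| $d=1$ or $r=1$ | $2-1/m$ | $1+\dfrac{m-1}{m+2\sqrt{m(m-1)}}$ |
| $m=1$, $d<\infty$, $r=\infty$ | $d$ | $1/(1-g_d)$ |
| $d<\infty$, $r=\infty$, limit as $m\to\infty$ | $2d$ | $1/(1-g_{d+1})$ |
| $\min\{r,d\}<\infty$ | $(2-1/m)\min\{r,d\}$ | $\dfrac e{e-1}-\Theta\Big(\dfrac1{\min\{d,\sqrt r\}}\Big)$ |
| $d=r=\infty$ | unbounded | $1/(1-e^{-1/m})$ |

The constants in $\Theta(\cdot)$ are absolute, and the lower bounds need no complexity assumption. In contrast with [1], there is no approximation scheme even for two machines and scalar jobs. The last row shows that the ratio $e/(e-1)$ of [8] is optimal for unrestricted vectors. For $m=2$, it shows that the constant $2.54\ldots$ of [6] is the optimal ratio for submodular penalties. We know of no earlier lower bounds matching these ratios. Unlike the algorithm of [9], our main algorithm is not combinatorial, and it runs in polynomial time only for fixed $m$ and $\min\{r,d\}$.

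Several of our tools are known. Rounding at a random threshold was used for rejection by Hoogeveen et al. [10]. Our hard penalties are sums of truncated functions of the kind used by Svitkina and Fleischer [11]. Matching a relaxation by an oracle lower bound is in the spirit of the symmetry-gap results of Ene et al. [12]. Lemma 4 uses systematic sampling [13].

The rest of the paper is arranged as follows. Section 2 gives the definitions and a decomposition lemma. Section 3 evaluates $\gamma$. Sections 4 and 5 contain the algorithms and the lower bounds, and Section 6 concludes.

## 2. Preliminaries

**Definition 1.** A function $\pi:2^J\to\mathbb R_{\ge0}$ is *submodular* if $\pi(X\cup Y)+\pi(X\cap Y)\le\pi(X)+\pi(Y)$ for all $X,Y\subseteq J$. It is *monotone* if $\pi(X)\le\pi(Y)$ whenever $X\subseteq Y$.

An instance of VSSP-PM consists of $m$ identical machines, a set $J$ of $n$ jobs with nonnegative rational vectors $p_j$, and a submodular function $\pi$. A solution is a partition $(A_1,\dots,A_m,R)$ of $J$, and its cost is
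$$\max_{i\in[m]}\Big\|\sum_{j\in A_i}p_j\Big\|+\pi(R).$$
Throughout, $\|\cdot\|$ is the maximum norm and OPT is the minimum cost. An algorithm learns $\pi$ only by querying its values, which are rationals of polynomial length.

For $r\in[1,\infty]$, put $\sigma=1/r$. A nonnegative vector $p$ is *$r$-balanced* if all its coordinates are at least $\sigma\|p\|$. For $d\in\{1,2,\dots,\infty\}$, the *class $(m,d,r)$* consists of the instances with $m$ machines, dimension at most $d$, and $r$-balanced vectors. Let $\kappa=\min\{r,d\}$. If $\kappa<\infty$, then for all $x\ge0$,
$$\sum_jx_j\|p_j\|\le\kappa\Big\|\sum_jx_jp_j\Big\|.\tag{1}$$
Indeed, any single coordinate gives the factor $r$, and summing all coordinates gives the factor $d$.

**Definition 2.** A number $\rho$ is the *optimal ratio* of a class if the following hold for every $\varepsilon>0$. Algorithms may be randomized and must succeed with probability at least $2/3$.

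(a) There is a polynomial-time $(\rho+\varepsilon)$-approximation algorithm.

(b) Every $(\rho-\varepsilon)$-approximation algorithm makes $2^{\Omega(n)}$ queries in the worst case for infinitely many $n$, even if $\pi$ is monotone and $\pi(\varnothing)=0$.

For $x\in[0,1]^J$, let
$$\Pi(x)=\int_0^1\pi(\{j:x_j<\theta\})\,d\theta .$$
This is the Lovász extension of $\pi$ at $\mathbf 1-x$. It equals $\pi(J\setminus A)$ when $x$ is the indicator of $A$. It is convex [14] and can be minimized in polynomial time over an explicitly given rational polytope [15].

We also use Hoeffding's inequality [16]: a sum of independent variables with ranges $[0,c_j]$ exceeds its mean by more than $\lambda$ with probability at most $\exp(-2\lambda^2/\sum_jc_j^2)$.

We now define an auxiliary problem without penalties.

**Definition 3.** A *mixed system* of type $(m,d,r)$ consists of a finite list $B$ of *rigid* vectors and a list $w_1,\dots,w_h$ of *fluid* vectors. All are $r$-balanced and have the same dimension, at most $d$. For $x\in[0,1]^h$, let
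$$F(x)=\min\ \max_{i\in[m]}\Big\|\sum_{b\in B_i}b+\sum_jz_{ij}w_j\Big\|,\tag{2}$$
where the minimum is over partitions $(B_1,\dots,B_m)$ of $B$ and over $z\ge0$ with $\sum_iz_{ij}=x_j$. Let $x^\theta$ be the indicator of $\{j:x_j\ge\theta\}$. The *rounding constant* $\gamma(m,d,r)$ is the least $a\in[0,1]$ such that
$$\int_a^1F(x^\theta)\,d\theta\le F(x)\tag{3}$$
for all such systems and all $x$.

The admissible values of $a$ form a closed interval containing $1$, so $\gamma$ is well defined. The function $F$ is nondecreasing, depends continuously on the vectors, and satisfies
$$|F(x)-F(y)|\le\sum_j|x_j-y_j|\,\|w_j\|.$$

Fix $a>0$. Deleting the zero vectors and the fluid vectors with $x_j<a$ preserves the left side of (3) and does not increase the right side. If no fluid vector remains, (3) holds. It therefore suffices to test (3) on *reduced* systems, in which $h\ge1$, all vectors are nonzero, and $x\in[a,1]^h$.

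The next lemma replaces arbitrary fluid vectors by short sequences of numbers.

**Lemma 4.** *For a reduced system, there are $\Lambda>0$ and a random sequence $1\ge s_1\ge\dots\ge s_k\ge s_{k+1}=a$, with $k$ random and $1\le k\le d$, such that*
$$\Big\|\sum_jx_jw_j\Big\|=\Lambda\,\mathbb E[\sigma k+1-\sigma]\tag{4}$$
*and, for every nonincreasing $\psi:(0,1]\to\mathbb R_{\ge0}$,*
$$\int_a^1\Big\|\sum_{j:x_j\ge\theta}\psi(x_j)x_jw_j\Big\|d\theta\le\Lambda\,\mathbb E\sum_{i=1}^k\big(\sigma(s_i-a)+(1-\sigma)(s_i-s_{i+1})\big)\psi(s_i).\tag{5}$$

*Proof.* Let $q_j=\|w_j\|$. Write $w_j=\sigma q_j\mathbf 1+(1-\sigma)v_j$ with $v_j\ge0$ and $\|v_j\|=q_j$, taking $v_j=w_j$ if $\sigma=1$. Put $\Lambda=\|\sum_jx_jv_j\|$ and $Y=\sum_jx_jq_j/\Lambda$. Then $1\le Y\le d$.

Divide $[0,Y)$ into consecutive intervals of lengths $x_jq_j/\Lambda$, in nonincreasing order of $x_j$. Let $s(u)=x_j$ on the interval of $j$. Choose $\tau$ uniformly in $[0,1)$. Let $s_1,\dots,s_k$ be the values of $s$ at those points $\tau,\tau+1,\dots$ that lie below $Y$. Then $1\le k\le d$ and $\mathbb Ek=Y$, which gives (4).

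Fix $\theta$. The intervals with $x_j\ge\theta$ form an initial segment $[0,y)$, so
$$\sum_{j:x_j\ge\theta}\psi(x_j)x_jq_j=\Lambda\int_0^y\psi(s(u))\,du=\Lambda\,\mathbb E\sum_{i\le k:\,s_i\ge\theta}\psi(s_i).\tag{6}$$
For a coordinate $c$, let $\chi(u)=v_j^c/q_j$ on the interval of $j$. Then $0\le\chi\le1$ and $\int_0^Y\chi\le1$. Since $\psi(s(u))$ is nonnegative and nondecreasing in $u$,
$$\sum_{j:x_j\ge\theta}\psi(x_j)x_jv_j^c=\Lambda\int_0^y\psi(s(u))\chi(u)\,du\le\Lambda\int_{\max\{0,y-1\}}^y\psi(s(u))\,du.\tag{7}$$
The last range of integration contains the last sample point below $y$, if there is one, and no other sample point. Hence the right side of (7) equals $\Lambda\,\mathbb E\max\{\psi(s_i):i\le k,\ s_i\ge\theta\}$, where an empty maximum is $0$. Multiply (6) by $\sigma$ and (7) by $1-\sigma$, add, maximize over $c$, and integrate over $\theta$. This gives (5). □

## 3. The Rounding Constant

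### 3.1. Scalar Jobs

**Theorem 5.** *If $d=1$ or $r=1$, then $\gamma=(m-1)(\sqrt m-\sqrt{m-1})^2$. Equivalently,*
$$\frac1{1-\gamma}=1+\frac{m-1}{m+2\sqrt{m(m-1)}}.$$

*Proof.* All vectors may be regarded as scalars. Let $\ell$ be the optimal makespan of the rigid jobs, and let $\beta\ge\ell$ be their total size. Then $F(x)=\max\{\ell,(\beta+\sum_jx_jw_j)/m\}$. The case $F(x)=0$ is trivial, so scale to $F(x)=1$. In particular, $\ell\le1$.

The function $u(\theta)=(\beta+\sum_{j:x_j\ge\theta}w_j)/m$ is nonincreasing, is at least $\ell/m$, and has integral at most $1$ over $[0,1]$. Let $s=\sup\{\theta\in[0,1]:u(\theta)>\ell\}$, with $s=0$ if the set is empty. If $s\le a$, then (3) holds. Otherwise,
$$\begin{aligned}\int_a^1F(x^\theta)\,d\theta&\le\Big(1-\frac as\Big)\Big(1-\frac{(1-s)\ell}m\Big)+(1-s)\ell\\&\le\Big(1-\frac as\Big)\frac{m-1+s}m+1-s,\end{aligned}\tag{8}$$
because the middle expression is nondecreasing in $\ell$. The last expression is at most $1$ exactly when
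$$a\ge G(s):=\frac{(m-1)s(1-s)}{m-1+s}.$$
This settles $m=1$. For $m\ge2$, put $y=m-1+s$. Then $G(s)=(m-1)(2m-1-y-m(m-1)/y)$. Its maximum is the claimed value, attained at $y=\sqrt{m(m-1)}$.

For the maximizing $s$, take one rigid job of size $1$, one fluid job of size $(m-1)/s$, and $x=s$. Then $F(x)=1$, and (8) holds with equality for all $a\le s$. Since $G(s)\le s$, inequality (3) fails for every $a<G(s)$. □

### 3.2. Vector Jobs

Recall that $g_k=(1-1/k)^k$ increases to $1/e$ and that $1/e-g_k=\Theta(1/k)$.

**Theorem 6.** *For all $m$, $d$, and $r$,*
$$\gamma(m,d,r)\ge\gamma(1,d,r)=\sup\frac{(1-\sigma)\sum_{i=1}^{k-1}(1-s_{i+1}/s_i)}{\sigma\sum_{i=1}^k1/s_i+(1-\sigma)/s_k},\tag{9}$$
*where the supremum is over integers $1\le k\le d$ and $1\ge s_1\ge\dots\ge s_k>0$. Moreover, $\gamma(1,d,r)\ge(1-k/r)g_k$ for each such $k$, and $\gamma(1,d,\infty)=g_d$ for finite $d$.*

*Proof.* Denote the numerator and denominator in (9) by $\mathrm{num}(s)$ and $\mathrm{den}(s)$.

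Given $s$, take no rigid vectors, and let $w_i=(\sigma\mathbf 1+(1-\sigma)e_i)/s_i\in\mathbb R^k$ and $x_i=s_i$. On $m$ machines, $F(y)=\|\sum_iy_iw_i\|/m$ for every $y$. Direct calculation gives
$$\int_0^1F(x^\theta)\,d\theta-F(x)=\frac{\mathrm{num}(s)}m,\qquad F(x^\theta)\le F(\mathbf 1)=\frac{\mathrm{den}(s)}m.$$
Thus (3) fails whenever $a<\mathrm{num}(s)/\mathrm{den}(s)$, and $\gamma(m,d,r)$ is at least the supremum.

Conversely, let $m=1$, and let $a\in(0,1]$ be at least the supremum. On one machine, a rigid vector may be treated as a fluid vector with $x_j=1$. Lemma 4 with $\psi(s)=1/s$ then gives, for every reduced system,
$$\int_a^1F(x^\theta)\,d\theta-F(x)\le\Lambda\,\mathbb E[\mathrm{num}(s)-a\,\mathrm{den}(s)]\le0.$$
This proves (9).

For $k\ge2$, the choice $s_i=(1-1/k)^{i-1}$ gives a quotient of at least $g_k(1-\sigma)/(1-\sigma+\sigma k)\ge(1-\sigma k)g_k$. For $k=1$, the quotient is $0=g_1$.

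Finally, let $\sigma=0$ and $k\ge2$, and put $\beta=(s_k/s_1)^{1/(k-1)}$. By the arithmetic–geometric mean inequality, the quotient is at most $(k-1)\beta^{k-1}(1-\beta)\le g_k\le g_d$. □

**Theorem 7.** *Let $\kappa<\infty$ and $K=\min\{d,\lceil2\sqrt r\rceil\}$. Then $\gamma(m,d,r)\le g_{K+1}$ for every $m$, and*
$$\frac e{e-1}-\frac1{1-\gamma(m,d,r)}=\Theta\Big(\frac1{\min\{d,\sqrt r\}}\Big)\tag{10}$$
*with absolute constants. For finite $d$, we have $\lim_{m\to\infty}\gamma(m,d,\infty)=g_{d+1}$.*

*Proof.* Let $a=g_{K+1}\ge1/4$, and consider a reduced system. Start from an optimal solution of (2) for $x$. Remove the fluid vectors with $x_j<\theta$, and spread the missing fraction $1-x_j$ of every other fluid vector evenly over the machines. This shows that
$$F(x^\theta)\le F(x)+\frac1m\Big\|\sum_{j:x_j\ge\theta}(1-x_j)w_j\Big\|.$$
Also, $F(x)\ge\|\sum_jx_jw_j\|/m$. Apply Lemma 4 with $\psi(s)=1/s-1$, and put $s_0=1$. We obtain
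$$\int_a^1F(x^\theta)\,d\theta-F(x)\le\frac\Lambda m\,\mathbb E\Big[\sigma\sum_{i=1}^k\Big(1-s_i-\frac a{s_i}\Big)+(1-\sigma)\Big(k-\sum_{i=0}^k\frac{s_{i+1}}{s_i}\Big)\Big].$$
By the arithmetic–geometric mean inequality, the bracket is at most
$$\sigma k(1-2\sqrt a)+(1-\sigma)\big(k-(k+1)a^{1/(k+1)}\big).\tag{11}$$
The first term is nonpositive. We show that the whole expression is nonpositive.

*Case 1: $k\le K$ or $r=1$.* Either $a\ge g_{k+1}$ or $\sigma=1$, so the second term is nonpositive too.

*Case 2: $k>K$ and $r>1$.* Since $k\le d$, we have $K=\lceil2\sqrt r\rceil\ge3$ and $a\ge g_4=81/256$. The first term is therefore at most $-\sigma K/8\le-1/(2K)$. For the second term, use $e^u\ge1+u$ and $\ln(1+1/K)\le\frac12(\frac1K+\frac1{K+1})$ to get
$$k-(k+1)a^{1/(k+1)}\le\ln\frac1a-1=(K+1)\ln\Big(1+\frac1K\Big)-1\le\frac1{2K}.$$

Hence $\gamma\le g_{K+1}$. Put $\mu=\min\{d,\sqrt r\}$. Since $K+1\le4\mu$, we have $1/e-\gamma=\Omega(1/\mu)$. Theorem 6 with $k=\lfloor\mu\rfloor$ gives $1/e-\gamma=O(1/\mu)$. This proves (10).

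For the limit, let $m\ge2$ and $s_i=(d/(d+1))^i$, so that $s_{d+1}=g_{d+1}$. Take the rigid vector $e_1$ and the fluid vectors $w_i=(m-1)e_i/s_i$, with $x_i=s_i$ for $i\in[d]$. Giving the rigid vector its own machine shows that $F(x)\le1$. On the other hand, $F(x^\theta)\ge(1-1/m)/s_i$ whenever $0\le i\le d$ and $\theta\le s_i$. For any $a<g_{d+1}$, it follows that
$$\int_a^1F(x^\theta)\,d\theta\ge\Big(1-\frac1m\Big)\Big(1+\frac{g_{d+1}-a}{s_d}\Big).$$
This exceeds $1$ for all large $m$. Together with $\gamma\le g_{d+1}$, this gives the limit. □

## 4. Approximation Algorithms for the VSSP-PM Problem

### 4.1. Bounded $\min\{r,d\}$

Let $D$ be the actual dimension of the instance, which may be large when only $r$ is bounded. We treat large jobs as rigid and small jobs as fluid. An optimal solution may accept on the order of $\log D$ large jobs, so guessing them directly takes $n^{O(\log D)}$ time. Instead, we branch only on large jobs that a relaxation uses substantially. Averaging successive solutions then pushes the other large jobs below the rounding threshold.

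Fix an integer $t\ge6$, and put
$$\delta=\frac1t,\qquad P=\lceil\kappa mt\rceil,\qquad\eta=\frac{\delta^2}{\lceil\kappa m\ln(2mD)\rceil}.$$
Given a makespan guess $L$, call a job *large* if $\|p_j\|>\eta L$, and *small* otherwise. Some large jobs receive labels $\varphi(j)\in\{0,1,\dots,m\}$, where $0$ means rejection. The relaxation is
$$\begin{aligned}\min\quad&\Pi(x)\\ \text{s.t.}\quad&z\ge0,\quad x_j=\textstyle\sum_iz_{ij}\le1&&(j\in J),\\&\textstyle\big\|\sum_jz_{ij}p_j\big\|\le L&&(i\in[m]),\\&z_{ij}=\mathbf 1[\varphi(j)=i]&&(i\in[m],\ j\text{ labelled}).\end{aligned}\tag{12}$$

> **Algorithm 1**
>
> **Input:** An instance in a class with $\kappa<\infty$.
> **Output:** A feasible solution.
>
> 1. By submodular minimization, find a set of least penalty that contains all nonzero jobs. Record the solution that rejects it.
> 2. For every $L=(1+\delta)^i\|p_j\|>0$ with $i\ge0$ an integer and $(1+\delta)^i\le2n$, start without labels and run $P$ consecutive phases. Each phase has the following steps.
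>    - (a) Let $B$ be the set of jobs that currently have a nonzero label.
>    - (b) Perform $t$ rounds. In each round, solve (12), abandoning the branch if it is infeasible. Then branch over all labellings of the unlabelled large jobs with $x_j\ge\delta$.
>    - (c) Let $\bar x$ be the average of these $t$ solutions. For each distinct set $A_\theta=\{j:\bar x_j\ge\theta\}$ with $\theta\in[2\delta,1]$, perform (d).
>    - (d) Solve (2) with $B$ rigid and with the small jobs of $A_\theta$ fluid and fully accepted. Keep the assignment of $B$. Assign these small jobs independently, using their fractions as probabilities. Put the rest of $A_\theta$ on machine 1, reject $J\setminus A_\theta$, and record the solution.
> 3. Return the cheapest recorded solution.

**Theorem 8.** *Fix a class $(m,d,r)$ with $\kappa<\infty$, and fix $\varepsilon>0$. For a sufficiently large constant $t$, Algorithm 1 runs in polynomial time. With probability at least $3/4$, its cost is at most $\big(\frac1{1-\gamma(m,d,r)}+\varepsilon\big)\mathrm{OPT}$.*

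*Proof.* By (1), every solution of (12) satisfies $\sum_jx_j\|p_j\|\le\kappa mL$. A round therefore labels at most $\kappa m/(\delta\eta)$ jobs, and a whole branch labels at most $Pt\kappa m/(\delta\eta)=O(\log 2D)$ jobs. Thus the number of branches and the number of partitions of $B$ are polynomial in $D$. For a fixed partition, (2) is a linear program. Each phase has at most $n+1$ sets $A_\theta$. Hence the running time is polynomial.

Fix an optimal solution with makespan $L^*$ and rejected set $R^*$. If $L^*=0$, Step 1 is optimal. Otherwise, some guess satisfies $L^*\le L\le(1+\delta)L^*$. Follow the branch whose labels agree with the optimal solution. That solution is feasible for every program on this branch, so convexity gives $\Pi(\bar x)\le\pi(R^*)$ in every phase.

For a phase, let $B'$ be the set of jobs that receive a nonzero label during it. These sets are disjoint subsets of $J\setminus R^*$, and (1) gives $\sum_{j\notin R^*}\|p_j\|\le\kappa mL$. Hence some phase satisfies
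$$\sum_{j\in B'}\|p_j\|\le\kappa mL/P\le\delta L.\tag{13}$$
Consider this phase. A large job outside $B\cup B'$ has $x_j\ge\delta$ in at most one round, because it is then labelled $0$. Its average is therefore less than $2\delta$. For $\theta\in[2\delta,1]$, the set $A_\theta$ thus consists of $B$, some small jobs, and a subset of $B'$.

Form the mixed system with $B$ rigid and all small jobs fluid. Let $y$ be the restriction of $\bar x$ to the small jobs. All $t$ solutions assign $B$ in the same integral way, so their average shows that $F(y)\le L$. Put $a=\max\{\gamma,2\delta\}$, which is less than $1/e$ by Theorem 7. By (3) and the nonnegativity of $\pi$,
$$\int_a^1\big(F(y^\theta)+\pi(J\setminus A_\theta)\big)\,d\theta\le L+\pi(R^*)\le(1+\delta)\mathrm{OPT}.$$
Consequently, some $\theta\in[a,1]$ satisfies
$$F(y^\theta)+\pi(J\setminus A_\theta)\le Z:=\frac{1+\delta}{1-a}\,\mathrm{OPT}.$$

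Let $S$ be the set of small jobs in this $A_\theta$. By (1) and $L\le Z$,
$$\sum_{j\in S}\|p_j\|^2\le\eta L\cdot\kappa mF(y^\theta)\le\frac{\delta^2Z^2}{\ln(2mD)}.$$
By Hoeffding's inequality, a given coordinate of a given machine exceeds its fractional load by more than $\delta Z$ with probability at most $(2mD)^{-2}$. With probability at least $3/4$, this happens nowhere. By (13), the remaining jobs add at most $\delta Z$. The cost is then at most $(1+2\delta)Z$, and $(1+2\delta)(1+\delta)/(1-a)$ tends to $1/(1-\gamma)$ as $t\to\infty$. □

### 4.2. Unrestricted Vectors

The following is the usual threshold argument, as in [6, 8, 10]. We include it because Section 5.2 shows that its ratio is optimal.

**Theorem 9.** *VSSP-PM has a polynomial-time $1/(1-e^{-1/m})$-approximation algorithm.*

*Proof.* Minimize $\|\sum_jx_jp_j\|/m+\Pi(x)$ over $[0,1]^J$. The minimum is at most OPT. For $\theta>0$, put $A_\theta=\{j:x_j\ge\theta\}$ on one machine and reject the other jobs. The makespan is at most $\|\sum_jx_jp_j\|/\theta$. The integral of the cost over $\theta\in[e^{-1/m},1]$ is therefore at most OPT. The best of these solutions has the stated ratio. □

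## 5. Lower Bounds for the VSSP-PM Problem

Both lower bounds hide a set $H$ that is cheap to reject. The construction starts from numbers
$$1=x_0\ge x_1\ge\dots\ge x_h\ge x_{h+1}=a>0,\qquad0\le f_0\le f_1\le\dots\le f_h=T.$$
Put $\Delta_i=f_i-f_{i-1}$ and $I=\sum_{i=0}^hf_i(x_i-x_{i+1})$. Let $V$ be the disjoint union of finite sets $V_1,\dots,V_h$. Let $Q$ be a random subset of $V$ with $\Pr[v\in Q]\le1-x_i$ for all $v\in V_i$. Let $\delta$ be the reciprocal of a positive integer. These data stay fixed while $N\to\infty$ through integers for which $\alpha=\delta N$ is an integer.

On the ground set $V\times[N]$, let $U_0=\varnothing$ and $U_i=(V_1\cup\dots\cup V_i)\times[N]$. Let $H=\bigcup_{\nu\in[N]}Q_\nu\times\{\nu\}$, where the $Q_\nu$ are independent copies of $Q$. Writing $R_i=R\cap U_i$, define
$$\pi_0(R)=\sum_{i=1}^h\frac{\Delta_i}\alpha\min\{\alpha,|R_i|\},$$
$$\pi_H(R)=\sum_{i=1}^h\frac{\Delta_i}\alpha\min\Big\{\alpha,\ |R_i\setminus H|+\min\{|R_i\cap H|,(1-x_i+\delta)\alpha\}\Big\}.$$
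Sums and truncations preserve monotone submodularity. Both functions are therefore monotone and submodular, and both vanish at $\varnothing$. Let $i(R)$ be the largest $i\in\{0,\dots,h\}$ with $|R_i|<\alpha$.

**Lemma 10.** *The construction has the following properties.*

*(i) $\pi_H(H)\le(1-a)T-I+\delta T$.*

*(ii) There is $\xi>0$ for which the following holds. Suppose an algorithm learns about $H$ only through at most $2^{\xi N}$ queries to $\pi_H$ and outputs a set $R$. Then $\pi_H(R)\ge T-f_{i(R)}$ with probability $1-o(1)$.*

*Proof.* We have $\pi_H(H)\le\sum_i\Delta_i(1-x_i+\delta)$. Summation by parts gives $\sum_i\Delta_i(1-x_i)=(1-a)T-I$, which proves (i).

For (ii), fix $R$ and $i$, and choose $S\subseteq R_i$ with $|S|=\min\{\alpha,|R_i|\}$. The variable $|S\cap H|$ has mean at most $(1-x_i)\alpha$. It is a sum of $N$ independent variables with ranges $[0,c_\nu]$, where $c_\nu\le|V|$ and $\sum_\nu c_\nu\le\alpha$. Hence
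$$\Pr\big[|S\cap H|>(1-x_i+\delta)\alpha\big]\le\exp(-2\delta^2\alpha/|V|).$$
Outside this event, the $i$th outer minimum in $\pi_H$ equals $|S|$ at $S$. At $R$, it is at least $|S|$ by monotonicity, and at most $\min\{\alpha,|R_i|\}=|S|$. Thus, for each fixed $R$,
$$\Pr[\pi_H(R)\ne\pi_0(R)]\le h\exp(-2\delta^3N/|V|).$$

Fix the random bits of the algorithm and answer its queries with $\pi_0$. The queried sets and the output do not depend on $H$. For small $\xi$, a union bound shows that $\pi_H$ agrees with $\pi_0$ on all these sets with probability $1-o(1)$. In that event, the run with $\pi_H$ is identical, and
$$\pi_H(R)=\pi_0(R)\ge\sum_{i>i(R)}\Delta_i=T-f_{i(R)}.\qquad\square$$

### 5.1. Bounded $\min\{r,d\}$

**Theorem 11.** *For every fixed class $(m,d,r)$ with $\kappa<\infty$, the optimal ratio is $1/(1-\gamma(m,d,r))$.*

*Proof.* Theorem 8 gives part (a) of Definition 2. Part (b) is vacuous if $\gamma=0$. Otherwise, it suffices to exclude the ratio $1/(1-a)$ for every $0<a<\gamma$.

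Choose a reduced system that violates (3). By continuity, we may take its vectors to be rational. Order the fluid vectors so that $x_1\ge\dots\ge x_h$. Let $f_i$ be the value of $F$ at the indicator of $\{1,\dots,i\}$, and let $W=\sum_j\|w_j\|$. Then
$$I=\int_a^1F(x^\theta)\,d\theta>F(x).$$
Take $V_j=\{j\}$, and let $Q$ contain each $j$ independently with probability $1-x_j$.

The jobs are the rigid vectors $B$ and the pairs $(j,\nu)\in[h]\times[N]$, where $(j,\nu)$ has vector $w_j/N$. The penalty of $R$ is $T|R\cap B|+\pi_H(R\setminus B)$. This instance belongs to the class $(m,d,r)$ and has $n=|B|+hN$ jobs.

We first bound the optimum by rejecting $H$. With probability $1-o(1)$, at most $(x_j+\delta)N-m$ copies of each $j$ remain. Take an optimal solution of (2) for $x$, keep its assignment of $B$, and put up to $\lfloor z_{ij}N\rfloor$ copies of $j$ on machine $i$. At most $\delta N$ copies of each $j$ are left, and we place them arbitrarily. The makespan is at most $F(x)+\delta W$. By Lemma 10(i), for a sufficiently small constant $\delta$,
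$$\mathrm{OPT}\le(1-a)T-(I-F(x))+\delta(W+T)<(1-a)(T-\delta W).\tag{14}$$

Now consider an algorithm with at most $2^{\xi N}$ queries, and suppose the event of Lemma 10(ii) occurs. If its rejected set $R$ meets $B$, it pays at least $T$. Otherwise, let $i=i(R)$. The algorithm accepts all of $B$ and at least $(1-\delta)N$ copies of each $j\le i$. Its schedule is feasible in (2) for the accepted fractions, so its makespan is at least $f_i-\delta W$. Its penalty is at least $T-f_i$.

In both cases the cost is at least $T-\delta W$. By (14), it exceeds $\mathrm{OPT}/(1-a)$ with probability $1-o(1)$ over $H$ and the random bits. For large $N$, some fixed $H$ therefore makes the algorithm fail with probability greater than $1/3$. □

### 5.2. Unrestricted Vectors

We need a set of jobs whose makespan drops by a factor of almost $m/s$ when each job is kept with probability at least $s$.

**Lemma 12.** *Let $0<s<1$ and $0<f<m/s$. There is a finite set $V$ of jobs with the following properties.*

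*(i) Every schedule of all of $V$ on $m$ machines has makespan at least $f$.*

*(ii) There is a random $Q\subseteq V$ with $\Pr[v\in Q]\le1-s$ for all $v$, such that $V\setminus Q$ always has a schedule of makespan at most $1$.*

*Proof.* Choose $\zeta>0$ and a rational $\beta$ with $s+\zeta<1$ and $(s+\zeta)/m+\zeta\le\beta\le1/f$. For a large integer $\ell$, let $V$ consist of the words in $\{0,1,\dots,m\}^\ell$ with at least $s\ell$ nonzero letters.

We claim that, for every partition $(W_1,\dots,W_m)$ of $V$, some part supports a probability distribution $\mu$ with
$$\mu\{v:v_u=c\}\le\beta\qquad\text{for all }u\in[\ell],\ c\in[m].\tag{15}$$
Suppose not. By the minimax theorem, for each $i$ there is a probability distribution $y_i$ on $[\ell]\times[m]$ such that
$$Y_i(v):=\sum_{u:v_u\ne0}y_i(u,v_u)>\beta\qquad\text{for all }v\in W_i.$$
Call a position $u$ *heavy* if $\sum_cy_i(u,c)>\zeta^2/(2m)$ for some $i$. There are at most $2m^2/\zeta^2$ heavy positions.

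Draw a word $v$ with zeros at the heavy positions. At every other position, independently, choose each nonzero letter with probability $(s+\zeta)/m$, and choose zero otherwise. Then $\mathbb EY_i(v)\le(s+\zeta)/m$ and
$$\operatorname{Var}Y_i(v)\le\sum_{u\text{ not heavy}}\Big(\sum_cy_i(u,c)\Big)^2\le\frac{\zeta^2}{2m}.$$
By Chebyshev's inequality and a union bound, all $Y_i(v)$ are at most $\beta$ with probability at least $1/2$. The bound on the number of heavy positions does not depend on $\ell$ or on the partition. For large $\ell$, we therefore also have $v\in V$ with probability greater than $1/2$. Some word of $V$ then lies in no part, a contradiction. This proves the claim.

Create one coordinate for each partition of $V$. Choose a rational $\mu$ as in the claim, and give job $v$ the value $\mu(v)/\beta$ in that coordinate. Every partition has load $1/\beta\ge f$ in its own coordinate, which proves (i).

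For (ii), choose $u\in[\ell]$ uniformly and let $Q=\{v:v_u=0\}$. The definition of $V$ gives $\Pr[v\in Q]\le1-s$. Assign every other word $v$ to machine $v_u$. By (15), all loads are at most $1$. □

**Theorem 13.** *For every fixed $m$, the optimal ratio of the class $(m,\infty,\infty)$ is $1/(1-e^{-1/m})$. The lower bound holds already in dimension $O(n)$.*

*Proof.* By Theorem 9, it suffices to exclude the ratio $1/(1-a)$ for every $0<a<e^{-1/m}$. Since $\int_a^1(m/\theta)\,d\theta>1$, a sufficiently fine Riemann sum gives numbers
$$1=x_0>x_1>\dots>x_{h+1}=a,\qquad0=f_0<f_1<\dots<f_h=T,$$
with $f_i<m/x_i$ and $I>1$. For $i\in[h]$, let $V_i$ be given by Lemma 12 with $s=x_i$ and $f=f_i$. Let $Q$ be the union of the corresponding random sets.

The job set is $V\times[N]$, and the penalty is $\pi_H$. Each of the $hN$ blocks $V_i\times\{\nu\}$ uses its own coordinates and is zero in all others. The number of jobs and the dimension are both $\Theta(N)$.

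After $H$ is rejected, all blocks can be scheduled simultaneously with makespan at most $1$. By Lemma 10(i), for $\delta<(I-1)/T$,
$$\mathrm{OPT}\le1+(1-a)T-I+\delta T<(1-a)T.$$

Suppose an algorithm with at most $2^{\xi N}$ queries rejects $R$, and let $i=i(R)$. If $i\ge1$, it rejects fewer than $\alpha\le N$ jobs of $U_i$, so it accepts some block $V_i\times\{\nu\}$ entirely. Its makespan is thus at least $f_i$, which also holds for $i=0$. By Lemma 10(ii), its cost is at least $T>\mathrm{OPT}/(1-a)$ with probability $1-o(1)$. Fixing $H$ as in Theorem 11 completes the proof. □

## 6. Conclusions

We characterized the optimal value-oracle ratio of VSSP-PM on any fixed number of machines. A constant bound on either $d$ or $r$ keeps this ratio below $e/(e-1)$. Without such a bound, the ratio is $1/(1-e^{-1/m})>m+1/2$, and an algorithm that uses only one machine attains it. Thus, for $m\ge2$, the optimal ratio jumps when the parameter $\min\{r,d\}$ of [9] ceases to be bounded.

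Two questions remain. For $m\ge2$ and $1<\min\{r,d\}<\infty$, we have characterized and estimated $\gamma(m,d,r)$, but have not found a closed form. Also, our lower bounds rely on oracle access, and it would be interesting to know whether the same ratios are optimal for explicitly given penalties such as coverage functions.
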